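# A square-root law for the size of coordination groups in irregular repetition slotted ALOHA with per-frame rewards

Claude

*Autonomous unpublished manuscript*

***Abstract*—Coordinated reinforcement learning has been proposed for choosing the numbers of replicas in Irregular Repetition Slotted ALOHA (IRSA), with groups kept small to limit complexity. In this paper, we determine how large the groups must be. Sensors share a frame of $D\to\infty$ slots at a fixed load $G$, send at most $d$ replicas each, and form groups of size $k$ that are rewarded for their own packets delivered in the current frame. If sensors explore independently at a fixed rate $\epsilon>0$ and $k\le c\sqrt D$, then sending $d$ replicas is strictly dominant, and the limiting equilibrium throughput is $O((\ln d)/d)$. The order $\sqrt D$ is tight for approximate equilibria. If $\sqrt D\ll k\ll D$, the load is below the optimal IRSA threshold and $\epsilon$ is small enough, we construct a joint action with limiting throughput $G-O(\epsilon^2)$ at which no group can avoid more than a vanishing fraction of its losses. Without exploration, the throughput bound holds for $k\ll\sqrt{D/\ln D}$, while for $0.95\le G<1-1/d$ approximate equilibria with limiting throughput $G$ exist when $\sqrt{D\ln D}\ll k\ll D$.**

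***Index Terms*—Medium Access Control, Irregular Repetition Slotted ALOHA, Coordination Graphs, Max-sum algorithm, Nash equilibrium, finite-length scaling**

## I. Introduction

Wireless sensor networks need medium access control (MAC) protocols that use a shared channel well without central scheduling. In Irregular Repetition Slotted ALOHA (IRSA) [2], each sensor places several replicas of its packet in random slots of a frame, and the receiver applies successive interference cancellation (SIC). With at most $d$ replicas per packet, a suitable degree distribution supports every load below $1-1/d$ in long frames [3]. Such distributions ask most sensors to send few replicas, which leaves those sensors less protected than the others.

Nisioti and Thomos [1] let the sensors learn their numbers of replicas. Each group of sensors keeps a Q-table of its own rewards, max-sum selects the joint action, and a knapsack formulation limits the sizes of the groups. Their optimality analysis assumes that different groups evolve independently. Their simulations concern short frames, or large networks made of small clusters that do not interfere. This leaves open how far the approach can be taken when many sensors share a long frame, which is where IRSA performs best.

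The difficulty is that extra replicas protect their sender and harm everybody else, while a group only records the harm done to its members. We show that the waterfall effect of IRSA determines when this is enough. Close to the waterfall, a shift in the actions of order $\sqrt D$ sensors decides whether SIC succeeds in a frame of $D$ slots. A much larger group can bring down the frame by itself, and so has a reason for restraint. A much smaller group has none.

We study the single-frame problem, in which a group values the packets that it delivers in the current frame. For fixed load and fixed $d\ge3$, our contributions are:

- a proof that, under independent exploration at a constant rate, sending $d$ replicas is strictly dominant in every group of at most $c\sqrt D$ sensors, even if groups overlap (Theorem 2);
- a proof that, without exploration, almost all sensors send more than $d/2$ replicas in every equilibrium of disjoint groups of size $o(\sqrt{D/\ln D})$ (Theorem 3);
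- the resulting bound $2e(\ln d)/d$ on the limiting equilibrium throughput, which improves to $0.02$ for the values $d=8$, $\epsilon=0.05$, $G=0.8$ used in [1] (Corollary 5);
- approximate equilibria that deliver nearly all packets, for groups of size $\sqrt D\ll k\ll D$, small exploration rates and any load below the optimal threshold (Theorem 6), and a counterpart without exploration, for high loads, that loses a logarithmic factor (Theorem 7).

Section II reviews earlier work and Section III defines the model. Section IV locates the point at which SIC stops. Sections V and VI treat small and large groups, respectively, and Section VII concludes.

## II. Related work

Learning on coordination graphs was developed in [4]–[6]. Independent learners were applied to IRSA in [7], and coordinated learners in [1]. General bounds on the error of decomposing a value function, or of cutting a team into subteams, appear in [8], [9]. They are expressed through the strength of the neglected interactions and do not identify the group size that a given protocol needs.

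Several works treat IRSA as a game. Clazzer [10] studied selfish users and pricing. Hansen et al. [11] design rewards that make an optimized degree distribution an equilibrium, and compute equilibria of short frames by best replies. Hmedoush et al. [12] let two large classes of users compete and observe efficient outcomes in simulations. These works lie at the two ends of the range that we study, single users and groups of linear size. We know of no earlier result that locates the transition between them.

Two ideas behind our results come from economics. Independent noise limits the influence of a typical player among $n$ to order $n^{-1/2}$ [13], [14]. A sharply known catastrophe threshold can sustain cooperation, whereas an uncertain one may not [15]. Theorem 2 applies the first idea, and Theorems 6 and 7 the second. In Theorem 3 the actions may be deterministic, so the noise has to be extracted from the random frame itself.

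The $\sqrt D$ width of the waterfall is known from finite-length scaling [16]–[18]. We need a form that is uniform over all degree profiles, including degenerate ones, and we prove it by adapting the labeling method of Janson and Luczak [19]. Our count of small stopping sets follows the error floor analyses in [20], [21].

## III. Problem description

Fix a load $G>0$, a maximum degree $d\ge3$ and an exploration rate $\epsilon\in[0,1)$. There are $D$ slots and $C=\lfloor GD\rfloor$ sensors, each with one packet. Sensor $i$ is assigned an action $a_i\in\{1,\dots,d\}$. Its degree is $a_i$ with probability $1-\epsilon$, and is uniform on $\{1,\dots,d\}$ otherwise. A sensor of degree $l$ transmits in a uniformly random set of $l$ slots. All these random choices are independent.

The receiver repeatedly decodes a replica that is alone in its slot and cancels all replicas of that packet. A *stopping set* is a set of sensors such that no slot contains exactly one of their replicas. The lost sensors form the largest stopping set, which contains all the others. The throughput $T$ is the expected number of decoded packets divided by $D$.

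For a set of sensors $g$, let $L_g(a)$ be the expected number of its members that are lost under the joint action $a$. Unless stated otherwise, the groups partition the sensors. Group $g$ draws its joint action from a distribution $\sigma_g$, independently of the other groups, and its Q-function is
$$Q_g(a_g)=|g|-L_g(a_g,\sigma_{-g}).\tag{1}$$

**Definition 1.** A profile $\sigma$ is a *$\theta$-equilibrium* if
$$L_g(b_g,\sigma_{-g})\ge(1-\theta)L_g(\sigma)$$
for every group $g$ and every joint action $b_g$. A sequence of profiles indexed by $D$ is an *asymptotic equilibrium* if this holds with $\theta\to0$.

If all groups act greedily with respect to (1), then $\sigma$ is a $0$-equilibrium, i.e., a Nash equilibrium. We measure improvements relative to the current loss, so a profile does not qualify merely because its losses are small.

We identify a distribution on $\{1,\dots,d\}$ with the polynomial $\Lambda(x)=\sum_l\Lambda_lx^l$. The optimal IRSA threshold $G_d^*$ is the supremum of the loads $G$ for which some $\Lambda$ on $\{2,\dots,d\}$ satisfies
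$$G\Lambda'(p)\le-\ln(1-p),\qquad 0\le p<1.\tag{2}$$
Integrating (2) gives $G_d^*\le1$. The choice $G\Lambda_l=1/(l(l-1))$ of [3] gives $G_d^*\ge1-1/d$. For $d=8$, a distribution with threshold about $0.938$ is given in [2].

Throughout, $D$ is sufficiently large, and "whp" means with probability tending to one. Constants may depend on the fixed parameters, but not on $D$, the groups or the actions.

## IV. The stopping point of interference cancellation

In this section the degrees are fixed. Let $m_l$ be the number of sensors of degree $l$, and $X_l$ the number of those that are lost. Define
$$f(p)=\frac1D\sum_l l\,m_lp^{l-1},\qquad \Delta_m(p)=-\ln(1-p)-f(p).$$
The next lemma shows that a single random variable describes the losses of all degrees, even inside the waterfall.

**Lemma 1.** Fix $r\in(0,1)$. There is a constant $K$ such that, for every degree profile $m$, a random variable $P\in[0,1)$ can be defined jointly with the frame with the following property. For $1\le z\le D^{1/4}$, with probability at least $1-Ke^{-z^2}$:

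(a) $|X_l-m_lP^l|\le Kz\sqrt D$ for all $l$;

(b) $\Delta_m(p)\ge-Kz/\sqrt D$ for all $p\in[\max(P,r),1)$;

(c) if $P\ge r$, then $\Delta_m(P)\le Kz/\sqrt D$.

*Proof.* Let every replica choose its slot independently. With probability at least $(1-d^2/D)^C$, which is bounded away from zero, no sensor chooses a slot twice. Conditioning on this event gives the IRSA frame, so it suffices to treat the independent model. Each of the finitely many estimates below fails with probability $O(e^{-z^2})$.

Throw $N=\sum_l lm_l$ balls into the slots. Match them to the replicas by a uniform bijection, which is revealed during decoding. A decoding step removes the first surviving ball that is alone in its slot, reveals its sensor, and then removes the other balls of that sensor one at a time. Given the past, the sensor is drawn from the survivors with probability proportional to its degree. Each of its other balls is uniform among the surviving balls, and we call these *uniform removals*.

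We realize both choices with independent labels. A sensor of degree $l$ has a label with distribution function $p^l$ on $[0,1]$, and each step decodes the surviving sensor with the largest label. Each ball has a uniform label, and a uniform removal takes the surviving ball with the largest label. Let $P$ be the largest label of a lost sensor, or $0$ if none is lost. For each $p\ge P$, the decoder passes through a state, called state $p$, in which the survivors are exactly the sensors with labels at most $p$.

*Sensors.* Let $N_l(p)$ count the sensors of degree $l$ with labels at most $p$. By the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality,
$$N_l(p)=m_lp^l+O(z\sqrt D)\quad\text{uniformly in }p.\tag{3}$$
Since $X_l=N_l(P)$, this proves (a). From now on, $p\ge\max(P,r)$. The number of balls in state $p$ is
$$A(p)=\sum_l lN_l(p)=Dpf(p)+O(z\sqrt D),\tag{4}$$
which is of order $D$, as $f$ lies between two positive constants on $[r,1]$.

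*Balls.* Let $q$ be the label taken by the latest uniform removal, with $q=1$ initially. Given the past, the labels of the surviving balls are independent and uniform on $[0,q]$. A uniform removal among $A$ balls therefore lowers $\ln q$ by $\xi/A$, where the variables $\xi$ are independent standard exponentials, independent of the sensor labels. The successive values of $A$ are determined by the sensor labels. Doob's inequality for the exponential martingales with parameters $\pm z\sqrt D$ shows that all partial sums of $(\xi-1)/A$ with $A\ge A(r)$ are $O(z/\sqrt D)$.

Up to state $p$, the sum of $1/A$ over all removed balls is $\ln(N/A(p))+O(1/D)$. The first balls of the steps contribute
$$\sum_l\int_{(p,1]}\frac{dN_l(s)}{A(s)}=\int_p^1\frac{ds}{s}+O(z/\sqrt D).$$
Here we used (4), then integrated by parts using (3) and the monotonicity of $1/(sf(s))$. Subtracting gives $\ln q=\ln(A(p)/N)-\ln p+O(z/\sqrt D)$. By (4) and the DKW inequality for the ball labels, the number of balls with labels below $q$ is
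$$j=Nq+O(z\sqrt D)=Df(p)+O(z\sqrt D).$$

*Slots.* Insert the balls in order of increasing label. Let $Z_i$ and $Y_i$ count the slots with zero balls and with one ball after $i$ insertions. Their increments are bounded, with conditional means $-Z_i/D$ and $(Z_i-Y_i)/D$. The maximal Azuma inequality and Gronwall's lemma give $Y_i=ie^{-i/D}+O(z\sqrt D)$ for all $i\le N$.

Every surviving ball has a label below $q$. A slot with at least two such labels has lost none of those balls, because the first one removed would have had to be alone. Hence exactly $j-Y_j$ surviving balls are not alone. The number that are alone is, up to $O(z\sqrt D)$,
$$Df(p)\big(p-1+e^{-f(p)}\big)=Df(p)e^{-f(p)}\big(1-e^{-\Delta_m(p)}\big).$$
This number is nonnegative in every state and zero in state $P$, which proves (b) and (c). □

## V. Small groups

### A. Learning with exploration

**Theorem 2.** Let $\epsilon>0$. There is a constant $c>0$ such that the following holds for every set $g$ of at most $c\sqrt D$ sensors and every joint action $a$. If $i\in g$ and $a_i<d$, then changing $a_i$ to $d$ lowers $L_g(a)$ by at least $c$. Consequently, in a $\theta$-equilibrium of such groups, the expected number of sensors whose action is not $d$ is at most $\theta C/c$.

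*Proof.* Let $\psi_l(m)$ be the loss probability of a sensor of degree $l$ under the profile $m$, with $\psi_l(m)=0$ if $m_l=0$. By symmetry, $\psi_l(m)=\mathbb E X_l/m_l$ when $m_l>0$.

Suppose that $m_l\ge\epsilon C/(4d)$ for all $l$. Apply Lemma 1 with $z=D^{1/4}$ and $-\ln(1-r)=\epsilon G/(8d)$. Since $f(r)\ge m_1/D$, the value $\Delta_m(r)$ is below a negative constant. Hence whp $P>r$ by (b), and $-\ln(1-P)\le dG+1$ by (c). For $l<d$, part (a) now gives
$$\psi_l(m)-\psi_d(m)=\mathbb E[P^l-P^d]+o(1)\ge c_1:=\tfrac12r^de^{-dG-1}.\tag{5}$$

Fix the degrees inside $g$, and let $x$ be their profile. Let $x'$ be the profile after one member changes from $l$ to $d$. Let $Y$ be the random profile of the sensors outside $g$, of which there are at least $C/2$. Then $x+Y$ satisfies the hypothesis of (5) whp.

Each outside degree takes every value with probability at least $\epsilon/d$. We may therefore generate it so that, with probability $2\epsilon/d$, it is a fair coin toss between $l$ and $d$. Let $n$ be the number of tosses. Shifting a $\mathrm{Bin}(n,1/2)$ variable by one changes its law in total variation by its largest point mass, which is at most $(n+1)^{-1/2}$. The laws of $x+Y$ and $x'+Y$ are thus at distance at most
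$$\mathbb E(n+1)^{-1/2}\le\big(\mathbb E(n+1)^{-1}\big)^{1/2}\le\sqrt{d/(\epsilon C)}.$$
It follows that the change lowers the expected loss of $g$ by at least
$$\mathbb E[\psi_l(x+Y)-\psi_d(x+Y)]-|g|\sqrt{d/(\epsilon C)}\ge c_1/2,$$
provided that $c$ is small enough. Averaging over exploration inside $g$ leaves a gain of at least $(1-\epsilon)c_1/2$, and we take $c$ no larger than this.

For the last claim, let a group change all its actions to $d$, and use $L_g(\sigma)\le|g|$. □

The first claim does not require disjoint groups. Consider any coordination graph whose factors have at most $c\sqrt D$ members and are of the form (1), with any law of the outside actions that does not depend on $a_g$. Every factor strictly prefers $a_i=d$, whatever its other arguments are. Hence every max-sum message to a sensor is uniquely maximized at $d$, and so is the sum of the factors. Improving the inference algorithm cannot change this outcome. The proof shows the same for tables indexed by the transmitted degrees.

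A group made of a sensor and those it collided with, as in [1], has $O(\ln D)$ members whp, well within this range. The theorem does not contradict the optimality analysis in [1], whose independence assumption fails on a shared frame. It shows that the assumption cannot be used as an approximation there.

### B. Learning without exploration

The preceding proof relies on random degrees. We now show that small groups also over-transmit when exploration is switched off.

**Theorem 3.** Let $\epsilon=0$, and let all groups have at most $k=o(\sqrt{D/\ln D})$ members. In every asymptotic equilibrium, the expected fraction of sensors that send at most $d/2$ replicas tends to zero.

Loss probabilities can now be polynomially small, so we first establish a multiplicative bound on the influence of one sensor.

**Lemma 4.** Fix $\beta>0$. Consider at most $2C$ sensors with fixed degrees, of which at least $\beta C$ have degree $l$. Let $\Pr^+$ refer to the system with one more sensor of degree $l$. There are constants $K,c_0>0$ such that, with $\eta=K\sqrt{(\ln D)/D}$,
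$$\Pr{}^+(u\text{ lost})\le(1+\eta)\Pr(u\text{ lost})+D^{-2d}\tag{6}$$
for every original sensor $u$, and
$$\Pr{}^+(v,v'\text{ lost})\le(1-c_0)\Pr{}^+(v\text{ lost})+D^{-2d}\tag{7}$$
for all distinct sensors $v,v'$ of degree $l$.

*Proof.* Call a sensor *isolated* if it shares no slot with another sensor. In the enlarged system, let $I$ be the fraction of isolated sensors among the sensors of degree $l$ other than $u$. In the original system, let $Z$ be the number of empty slots and $W=\binom Zl/\binom Dl$.

Given the original frame, the new sensor is isolated with probability $W$, and in that case it does not affect $u$. By symmetry,
$$\mathbb E^+[I\,\mathbf 1\{u\text{ lost}\}]=\mathbb E[W\,\mathbf 1\{u\text{ lost}\}].$$
In the same way, $\mathbb E^+I=\mathbb EW=:\mu$, and $\mu\ge(1-d^2/D)^{2C}\ge2c_0$ for a constant $c_0>0$.

Changing the slots of one sensor changes $I$ and $W$ by $O(1/D)$. By McDiarmid's inequality, each is within $\zeta=O(\sqrt{(\ln D)/D})$ of $\mu$, except with probability $D^{-3d}$. Therefore
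$$(\mu-\zeta)\big(\Pr{}^+(u\text{ lost})-D^{-3d}\big)\le(\mu+\zeta)\Pr(u\text{ lost})+D^{-3d},$$
which gives (6).

Let $F$ be the lost fraction of the sensors of degree $l$ in the enlarged system. Isolated sensors are decoded, so $F\le1-c_0$ except with probability $D^{-3d}$. By symmetry, $\Pr^+(v,v'\text{ lost})\le\mathbb E^+F^2$ and $\Pr^+(v\text{ lost})=\mathbb E^+F$. This gives (7). □

*Proof of Theorem 3.* Suppose that, along a subsequence, some degree $l\le d/2$ is used by an expected fraction at least $2\beta$ of the sensors, with $\beta>0$ fixed. The same then holds within some group $g$. With probability at least $\beta$, this group plays an action $a_g$ with at least $\beta|g|$ members of degree $l$. Fix such an action.

By Hoeffding's inequality, at least $\beta C$ sensors outside $g$ have degree $l$, except with probability $e^{-\Omega(C/k)}\le D^{-2d}$. We apply Lemma 4 conditionally on the outside degrees and then average over them.

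Let $L_u$ be the loss probability of member $u$ under $(a_g,\sigma_{-g})$, and let $L^\circ$ be its common value for members of degree $l$. Two sensors with identical slots are both lost, so $L^\circ\ge D^{-l}/2$. Put $S=\{u\in g:L_u\ge L^\circ\}$, so that $|S|\ge\beta|g|$. Let $b_g$ give degree $2l$ to every member of $S$ and leave the others unchanged.

We compare this deviation with an auxiliary system. It keeps all the original sensors and adds two sensors $v',v''$ of degree $l$ for each $v\in S$. With probability $1-O(k/D)$, the two sensors of every pair use disjoint slots. Conditionally on this, their unions are independent uniform sets of $2l$ slots, which we use as the slots of $S$ under $b_g$.

Replacing each $v\in S$ by $v',v''$ turns a stopping set under $b_g$ into a stopping set of the auxiliary system. Hence a member $u\notin S$ is lost under $b_g$ only if it is lost there, and $v\in S$ is lost only if both $v'$ and $v''$ are lost there. Apply (6) at most $2k$ times, and (7) to each pair. Since $(1+\eta)^{2k}=1+o(1)$,
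$$L_g(b_g,\sigma_{-g})\le(1+o(1))\Big(\sum_{u\in g\setminus S}L_u+(1-c_0)|S|L^\circ\Big)+O(k^2D^{-2d}).$$
The last term is $o(L^\circ)$. The quantity $B=\sum_{u\in g\setminus S}L_u+|S|L^\circ$ is at most $|g|L^\circ$, so the large parenthesis is at most $(1-c_0\beta)B$. Also $B\le L_g(a_g,\sigma_{-g})$. Thus
$$L_{\min}:=\min_bL_g(b,\sigma_{-g})\le(1-c_0\beta/2)L_g(a_g,\sigma_{-g}).$$
Such actions $a_g$ have total probability at least $\beta$, so $L_g(\sigma)\ge(1+c_0\beta^2/2)L_{\min}$. As $L_g(\sigma)>0$, this contradicts $\theta\to0$. □

### C. Throughput

**Corollary 5.** Under the assumptions of Theorem 2 or Theorem 3, every asymptotic equilibrium satisfies
$$\limsup T\le\frac{2e\ln d}{d}.$$
In the setting of Theorem 2 with $d=8$, $G=0.8$ and $\epsilon\le0.05$, it satisfies $\limsup T<0.02$.

*Proof.* In both settings, the average degree is at least $(d+1)/2-o(1)$ whp. Hence $f(p)\ge(Gd/2)p^{d-1}\ge x:=Gd/(2e)$ for $p\ge1-1/d$.

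If $x\le\ln d$, the bound follows from $T\le G$. Otherwise, $\Delta_m(p)$ is below a negative constant for each fixed $p\in[1-1/d,1-e^{-x})$. Lemma 1 gives $P>p$ whp and $T\le G(1-p^d)+o(1)$. Therefore $\limsup T\le Gde^{-x}=2exe^{-x}\le2e(\ln d)/d$, where we used $x>\ln d>1$.

For the stated parameters, $6.25\le f(1)\le6.4$ whp. Then $f(0.997)\ge6.25\cdot0.997^7>6.1>-\ln0.003$, so $P>0.997$ whp. Since $1-P^l\le l(1-P)$, we obtain $\limsup T\le6.4\cdot0.003<0.02$. □

## VI. Large groups

### A. Motivation

An optimized degree distribution need not be an equilibrium. If it leaves a safety margin, a group can use that margin to send more replicas. We therefore choose a distribution for which every appreciably profitable change crosses the waterfall. In this section, the sensors are partitioned arbitrarily into groups with sizes between $k$ and $2k$.

**Theorem 6.** Let $G<G_d^*$. There are $\epsilon_0,K_1>0$, depending only on $G$ and $d$, such that the following holds for every fixed $\epsilon\in(0,\epsilon_0]$. If $k/\sqrt D\to\infty$ and $k=o(D)$, there is an asymptotic equilibrium with deterministic actions and $\liminf T\ge G-K_1\epsilon^2$.

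Let $G_d^\dagger$ be defined like $G_d^*$, but with degrees restricted to $\{3,\dots,d\}$.

**Theorem 7.** Let $\epsilon=0$ and $G_d^\dagger<G<G_d^*$. If $k/\sqrt{D\ln D}\to\infty$ and $k=o(D)$, there is an asymptotic equilibrium with deterministic actions and $T\to G$.

Theorem 7 covers all loads $0.95\le G<1-1/d$. Indeed, if all degrees are at least three, then (2) gives $G\Lambda'(p)\le(p/0.7)^2\ln(10/3)$ for $p\le0.7$. Integrating this bound on $[0,0.7]$ and (2) on $[0.7,1)$ yields
$$G_d^\dagger\le\tfrac{0.7}{3}\ln\tfrac{10}3+0.3\big(1+\ln\tfrac{10}3\big)<0.95.$$

### B. Operating at the edge of the waterfall

Write $\Lambda^\epsilon(x)=(1-\epsilon)\Lambda(x)+(\epsilon/d)\sum_{l=1}^dx^l$, and define
$$\Delta_\Lambda(p)=-\ln(1-p)-G(\Lambda^\epsilon)'(p).$$
Since $G<G_d^*\le1$, there are $\kappa\in(0,1/4)$ and a distribution $\Lambda^\circ$ with $\Lambda_1^\circ=0$ such that
$$G(\Lambda^\circ)'(p)\le-(1-4\kappa)\ln(1-p)\qquad\text{for all }p\in[0,1).$$
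In particular, $2G\Lambda_2^\circ\le1-4\kappa$. Fix $\rho\in(0,\kappa/d^2]$ and define the *margin*
$$M(\Lambda)=\inf_{\rho\le p<1}\Delta_\Lambda(p).$$
It is continuous and concave in $\Lambda$. We assume $d\epsilon\le\kappa\rho$, so that $M(\Lambda^\circ)\ge4\kappa\rho-d\epsilon\ge\kappa\rho$.

**Lemma 8.** Let $\mathcal P$ be a compact convex set of distributions containing $\Lambda^\circ$, let $\varphi:\mathcal P\to[0,1]$ be affine, and let $0<t<\kappa\rho$. Suppose that $\Lambda$ minimizes $\varphi$ over $\mathcal P\cap\{M\ge t\}$. If $\Gamma\in\mathcal P$, $\alpha\in(0,1]$ and $\tilde\Lambda=(1-\alpha)\Lambda+\alpha\Gamma$, then
$$M(\tilde\Lambda)<-t\qquad\text{or}\qquad\varphi(\Gamma)\ge\varphi(\Lambda)-\frac{2t}{\alpha\kappa\rho}.$$

*Proof.* Suppose that $M(\tilde\Lambda)\ge-t$, and put $s=2t/(t+\kappa\rho)$. By concavity, $(1-s)\tilde\Lambda+s\Lambda^\circ$ has margin at least $t$. Minimality gives $\varphi(\Lambda)\le\varphi(\tilde\Lambda)+s$. This is equivalent to $\alpha(\varphi(\Lambda)-\varphi(\Gamma))\le s$, and the claim follows. □

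To *implement* $\Lambda$, each group $g$ assigns action $l$ to $|g|\Lambda_l$ members, rounded up or down. There are at most $\sqrt D$ groups, so the overall distribution of actions is within $O(D^{-1/2})$ of $\Lambda$. If one group deviates to actions with empirical distribution $\Gamma$, the overall distribution is within $O(D^{-1/2})$ of $\tilde\Lambda$, with $\alpha=|g|/C$.

We use Lemma 1 in the following form. Fix $r\le\rho$ and let $t=K_0z/\sqrt D$, where $K_0$ is a large enough constant. Suppose that the actions are distributed within $O(D^{-1/2})$ of some distribution $\Lambda$. By Hoeffding's inequality for the exploration, $\Delta_m-\Delta_\Lambda=O(z/\sqrt D)$ uniformly in $p$, except with probability $O(e^{-z^2})$. Hence, with probability $1-O(e^{-z^2})$, part (a) of Lemma 1 holds together with
$$P>p\quad\text{for every }p\in[r,1)\text{ with }\Delta_\Lambda(p)\le-t,\tag{8}$$
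$$P<r\quad\text{or}\quad\Delta_\Lambda(P)<t.\tag{9}$$

### C. Proof of Theorem 6

Take $\rho=\kappa/d^2$ and $\epsilon_0=\kappa\rho^d/(2d)$. Put $\pi_0=1-e^{-G\epsilon/d}$ and $\pi_1=d\epsilon/\kappa$, so that $0<\pi_0<\pi_1\le\rho^d/2$. Let $r=\pi_0/2$ and $z^2=\ln(k/\sqrt D)$. Then $z\to\infty$, while $t$, $\alpha$ and $t/\alpha$ tend to zero.

*Choice of the distribution.* Let $\mathcal Q$ be the compact convex set of distributions satisfying
$$2G(\Lambda_1/\pi_1+\Lambda_2)\le1-3\kappa.$$
For $\Lambda\in\mathcal Q$ and $p\le\rho$,
$$\Delta_\Lambda'(p)\ge1-2G\Lambda_2-d^2\rho-d^2\epsilon\ge\kappa.\tag{10}$$
We have $\Delta_\Lambda(\pi_0)\le0$ because $\Lambda_1^\epsilon\ge\epsilon/d$. We also have $\Delta_\Lambda(\pi_1)>0$, because
$$G(\Lambda^\epsilon)'(\pi_1)\le G\Lambda_1+2G\Lambda_2\pi_1+d\pi_1^2+d\epsilon\le(1-\kappa)\pi_1.$$
Thus $\Delta_\Lambda$ has a unique root $\pi_\Lambda$ in $[0,\rho]$. It lies in $[\pi_0,\pi_1]$ and depends continuously on $\Lambda$.

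For $\pi\in[\pi_0,\pi_1]$, let $\mathcal B(\pi)$ be the set of minimizers of $\Gamma(\pi)$ over all distributions $\Gamma$ with $M(\Gamma)\ge t$. This set is nonempty and convex, and $\mathcal B$ has a closed graph. Every $\Gamma\in\mathcal B(\pi)$ satisfies
$$\Gamma_1\pi+\Gamma_2\pi^2\le\Lambda^\circ(\pi)\le\Lambda_2^\circ\pi^2+\pi^3.$$
Hence $2G(\Gamma_1/\pi_1+\Gamma_2)\le1-4\kappa+2\rho$, so $\Gamma\in\mathcal Q$. Kakutani's fixed-point theorem gives $\Lambda\in\mathcal Q$ with $\Lambda\in\mathcal B(\pi_\Lambda)$. We implement this $\Lambda$ and write $\pi=\pi_\Lambda$.

*Loss without deviations.* By (8)–(10) and $M(\Lambda)\ge t$, we have $|P-\pi|\le t/\kappa$ whp. Exploration makes every $m_l$ linear in $D$ whp, so $X_l/m_l=P^l+o(1)$ whp. By symmetry among sensors of equal degree, every group has
$$L_g/|g|=\Lambda^\epsilon(\pi)+o(1).\tag{11}$$
The main term lies between $\pi_0^d$ and $\rho^d/2$. It is also at most $\Lambda^\circ(\pi)+\epsilon\pi\le\pi_1^2+\epsilon\pi_1$. This proves the throughput bound with $K_1=d^2/\kappa^2+d/\kappa$.

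*Deviations.* Let a group deviate to $\Gamma$, and apply Lemma 8 to the set of all distributions, with $\varphi(\Gamma)=\Gamma(\pi)$.

If $M(\tilde\Lambda)<-t$, then (8) gives $P>\rho$ whp. The loss per member is then at least $\rho^d-o(1)$, which exceeds (11).

Otherwise, $\Gamma(\pi)\ge\Lambda(\pi)-o(1)$. Since $|\Delta_{\tilde\Lambda}-\Delta_\Lambda|\le2d\alpha$, relations (8) and (10) give $P>\pi-(t+2d\alpha)/\kappa=\pi-o(1)$ whp. The loss per member is then at least $\Gamma^\epsilon(\pi)-o(1)\ge\Lambda^\epsilon(\pi)-o(1)$.

These estimates are uniform over groups and deviations, and (11) is bounded away from zero. Hence Definition 1 holds with $\theta\to0$. □

### D. Proof of Theorem 7

Without exploration, the losses come from the error floor, which we estimate first. View the sensors of degree two as the edges of a multigraph on the slots. Call a stopping set *plain* if all its sensors have degree two and each of its slots holds exactly two of its replicas. A plain set is a union of cycles, possibly of length two.

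**Lemma 9.** Let $G\le1$, and suppose that $\gamma=2m_2/D$ is at most $1-\kappa$ and bounded away from zero.

(a) A given sensor of degree two lies on a cycle with probability $(1+o(1))\gamma/((1-\gamma)D)$.

(b) There is $\delta>0$, depending only on $\kappa$, such that the following holds when $m_1=0$. A given sensor lies in a non-plain stopping set with at most $\delta D$ replicas with probability $O(D^{-3/2})$.

*Proof.* (a) Write $(n)_j$ for the falling factorial. The expected number of paths of $j$ other edges that join the two slots of the sensor is
$$(D-2)_{j-1}(m_2-1)_j\binom D2^{-j}\le\frac{\gamma^j}{D-1},$$
with asymptotic equality for fixed $j$. Summing over $j\ge1$ gives the upper bound.

Two distinct such paths form a graph with at least as many edges as vertices, and two of its vertices are prescribed. For paths of length at most a fixed $J$, the expected number of pairs is therefore $O(D^{-2})$. Bonferroni's inequality, followed by $J\to\infty$, gives the lower bound.

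(b) As in Lemma 1, we may let the replicas choose their slots independently. Consider a set of sensors with $w\le\delta D$ replicas. Put $x=\sqrt{w/D}$ and $y=x/\sqrt{1-\kappa}$, with $\delta$ small enough that $y\le1$. The set is a stopping set with probability
$$\frac{w!}{D^w}[s^w](e^s-s)^D\le\frac{w!\,(e^x-x)^D}{(Dx)^w}\le3\sqrt w\,x^we^{-w/2+wx}.$$
If some slot must hold at least three of its replicas, the bound gains the factor $D(e^x-1-x-x^2/2)\le wx$.

Let the given sensor have degree $l$. The number of sets with $w$ replicas that contain it is at most
$$y^{l-w}\exp\Big(\sum_im_iy^i\Big)\le y^{l-w}e^{w/2+O(wx)}.$$
If the set must contain another sensor of degree at least three, this bound gains the factor $\sum_{i\ge3}m_iy^i=O(wx)$. If $l\ge3$, then $y^l=O(wx)\,y^2$.

Every non-plain set falls under one of these three cases. The expected number of them with $w$ replicas is therefore
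$$O\Big(w^3D^{-3/2}\big(\sqrt{1-\kappa}\,e^{O(x)}\big)^w\Big),$$
where the constant in the exponent depends only on $\kappa$. Since $x\le\sqrt\delta$, the sum over $w$ is $O(D^{-3/2})$ for small $\delta$. □

We now prove Theorem 7. Take $r=\rho=\min\{\kappa/d^2,\delta/(2d)\}$ and $z^2=2\ln D$, so that $t/\alpha\to0$. Let $\mathcal P$ be the set of distributions with no mass on degree one. Implement a distribution $\Lambda$ that minimizes $\Lambda_2$ over $\mathcal P\cap\{M\ge t\}$.

Then $\gamma_0:=2G\Lambda_2\le2G\Lambda_2^\circ\le1-4\kappa$. Moreover, $\Lambda_2$ is bounded away from zero. Otherwise, a limit of these distributions would be supported on $\{3,\dots,d\}$ and would satisfy (2) on $[\rho,1)$. It would also satisfy (2) on $[0,\rho]$, where $Gdp^2\le p$. This contradicts $G>G_d^\dagger$.

*Loss without deviations.* By (9), $P<\rho$ with probability $1-O(D^{-2})$. By Lemma 1(a), the lost sensors then have at most $\delta D$ replicas, again up to probability $O(D^{-2})$. They form a stopping set, and every sensor on a cycle is lost. Lemma 9 therefore gives
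$$L_g=(1+o(1))\frac{|g|\Lambda_2\gamma_0}{(1-\gamma_0)D}.\tag{12}$$
In particular, $L_g=o(1)$ and $T\to G$.

*Deviations.* Suppose that a deviating group gives degree one to $s\ge\sqrt D$ members. Collisions among them cause an expected loss of at least $s(1-(1-1/D)^{s-1})\ge1-o(1)$, which exceeds (12).

Suppose next that $s<\sqrt D$. Let $\Gamma\in\mathcal P$ be the empirical distribution of the group's actions, with the mass on degree one moved to degree $d$. The overall distribution is still within $O(D^{-1/2})$ of $\tilde\Lambda$. Apply Lemma 8 with $\varphi(\Gamma)=\Gamma_2$.

If $M(\tilde\Lambda)<-t$, then $P>\rho$ whp. Some degree $l$ is used by at least $k/d$ members, so $z\sqrt D=o(m_l)$. By Lemma 1(a) and symmetry, each of these members is lost with probability at least $\rho^d-o(1)$. The loss of the group again exceeds (12).

Otherwise, $\Gamma_2\ge(1-o(1))\Lambda_2$. Since $k=o(D)$, we still have $2m_2/D=\gamma_0+o(1)$. By Lemma 9(a), cycles alone cause a loss of at least $1-o(1)$ times (12).

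These estimates are uniform over groups and deviations, so Definition 1 holds with $\theta\to0$. □

## VII. Conclusions and Future Work

We determined the group size needed for efficient IRSA equilibria when each group is rewarded for its own packets in the current frame. Under a small constant rate of independent exploration, the transition occurs at order $\sqrt D$. For example, at $d=8$ and $G=0.8$, the best limiting throughput of an asymptotic equilibrium rises from below $0.02$ to $0.8-O(\epsilon^2)$. Without exploration, and for high loads, we located the transition within a logarithmic factor. A Q-table indexed by the joint actions of a large enough group has $\exp(D^{1/2-o(1)})$ entries or more. To use small groups on a long shared frame, one must therefore change the model, for instance through shared rewards or a price on replicas [10], [11].

Our constructions give approximate equilibria. We have not shown that they can be made exact, or that a particular learning rule finds them. We also make no claim about far-sighted policies that react to earlier frames. These questions, and the logarithmic gap between Theorems 3 and 7, remain open.

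## References

[1] E. Nisioti and N. Thomos, "Robust coordinated reinforcement learning for MAC design in sensor networks," *IEEE J. Sel. Areas Commun.*, 2019.

[2] G. Liva, "Graph-based analysis and optimization of contention resolution diversity slotted ALOHA," *IEEE Trans. Commun.*, vol. 59, no. 2, 2011.

[3] K. R. Narayanan and H. D. Pfister, "Iterative collision resolution for slotted ALOHA: An optimal uncoordinated transmission policy," in *Proc. ISTC*, 2012.

[4] C. Guestrin, M. G. Lagoudakis, and R. Parr, "Coordinated reinforcement learning," in *Proc. ICML*, 2002.

[5] J. R. Kok and N. Vlassis, "Collaborative multiagent reinforcement learning by payoff propagation," *J. Mach. Learn. Res.*, vol. 7, 2006.

[6] C. Zhang and V. Lesser, "Coordinated multi-agent reinforcement learning in networked distributed POMDPs," in *Proc. AAAI*, 2011.

[7] E. Nisioti and N. Thomos, "Fast reinforcement learning for decentralized MAC optimization," arXiv:1805.06912, 2018.

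[8] S. Chen and T. Peng, "Multi-agent Markov entanglement," arXiv:2506.02385, 2025.

[9] X. Wang, C. Cao, and H. Tang, "Reachability-certified subteam decomposition for locally interacting multi-agent MDPs," arXiv:2609.08366, 2026.

[10] F. Clazzer, "Selfish users in graph-based random access," in *Proc. IEEE PIMRC*, 2018.

[11] A. P. J. Hansen et al., "A game-theoretic perspective for efficient modern random access," arXiv:2410.09588, 2024.

[12] I. Hmedoush et al., "A game theoretic approach to irregular repetition slotted Aloha," *IEEE Access*, 2022.

[13] D. Fudenberg, D. Levine, and W. Pesendorfer, "When are nonanonymous players negligible?" *J. Econ. Theory*, vol. 79, 1998.

[14] N. I. Al-Najjar and R. Smorodinsky, "Pivotal players and the characterization of influence," *J. Econ. Theory*, vol. 92, 2000.

[15] S. Barrett, "Climate treaties and approaching catastrophes," *J. Environ. Econ. Manage.*, vol. 66, 2013.

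[16] A. Amraoui, A. Montanari, T. Richardson, and R. Urbanke, "Finite-length scaling for iteratively decoded LDPC ensembles," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[17] A. Dembo and A. Montanari, "Finite size scaling for the core of large random hypergraphs," *Ann. Appl. Probab.*, vol. 18, 2008.

[18] A. Graell i Amat and G. Liva, "Finite length analysis of irregular repetition slotted ALOHA in the waterfall region," arXiv:1803.01368, 2018.

[19] S. Janson and M. J. Luczak, "A simple solution to the $k$-core problem," *Random Struct. Algorithms*, vol. 30, 2007.

[20] A. Orlitsky, K. Viswanathan, and J. Zhang, "Stopping set distribution of LDPC code ensembles," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[21] M. Ivanov, F. Brännström, A. Graell i Amat, and P. Popovski, "Broadcast coded slotted ALOHA: A finite frame length analysis," arXiv:1511.00418, 2015.
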